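# On the Accuracy Attainable by Feedback Control of the Step Width

Claude

*Autonomous unpublished manuscript*

One-step adaptation algorithms are considered whose scalar step width is fixed before each observation but may depend on the whole past and on the true error. For a strongly attracting optimum and nondegenerate noise, the best asymptotic constant in the $1/n$ law for the mean square deviation is determined exactly. The result covers all such rules if the noise is additive Gaussian, and all rules of order $1/n$ under a fourth moment condition. With a Newton gain, the constant is the harmonic mean of the squared error whose arithmetic mean is the Cramér–Rao constant. For the plain gradient algorithm with unit noise covariance it equals $\lambda_2^{-1}\sum_{i\ge3}\lambda_i^{-1}$ up to absolute factors, where $\lambda_1\le\lambda_2\le\dots$ are the eigenvalues of the Hessian.

## 1. INTRODUCTION

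We study the one-step algorithm

$$w[n]=w[n-1]-\gamma[n]\,s[n], \tag{1.1}$$

which seeks the minimum $w^*\in\mathbb R^d$ of a functional $J$. The quasigradient $s[n]$ consists of a mean $\bar s$ and a noise $\xi[n]$. The error is $v[n]=w[n]-w^*$.

Fritzsch [1] calls an algorithm *two-level* if a second rule adjusts its coefficients. He compared two-level two-step algorithms with the optimal one-step algorithm. For the latter he took, following Albert and Gardner [2], the step width that minimizes the next mean square deviation:

$$\gamma[n]=\frac{\bar s^{\mathrm T}v[n-1]}{|\bar s|^2+E|\xi[n]|^2}. \tag{1.2}$$

He noted that this optimization is only local, and set the global one aside as unrealistic. Rule (1.2) contains the *realized* error, so the corresponding global problem is one of feedback control. How accurate can (1.1) be if its step width uses the realized error in the best possible way?

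The known bounds do not answer this. Let $H$ be the derivative of $\bar s$ at the optimum and $\Sigma$ the noise covariance. The Cramér–Rao constant $\operatorname{tr}(H^{-1}\Sigma H^{-\mathrm T})$ for Gaussian noise (see Tsypkin and Polyak [3]) concerns algorithms that do not know $w^*$. For $\Sigma=I$ and symmetric $H$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, the steps $a/n$ give the constant $\sum a^2/(2a\lambda_i-1)$, see [4]. Its minimum over $a>1/(2\lambda_1)$ is within a factor 4 of

$$\frac1{\lambda_1}\sum_{i\ge1}\frac1{\lambda_i}. \tag{1.3}$$

Ge, Kakade, Kidambi and Netrapalli [5] gave a regression problem with condition number $\kappa$ on which every nonrandom schedule in the stable range loses a factor of order $\kappa/\log\kappa$ infinitely often. Nonrandom schedules are optimized in [6], [7], [8], and locally optimal rules of type (1.2) are analysed in [9], [10], [11].

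The closest result is that of Nguyen, Nguyen and van Dijk [12]. For an example with $H=\lambda I$, they obtain the Cramér–Rao constant as a lower bound for steps chosen with the help of an oracle. Their statement also lets the oracle supply the exact gradient. If this is read as allowing the step to depend on the realized gradient, Theorems 1 and 2 below show that the bound fails in every dimension. Nonrandom steps are not affected.

The present paper solves the global problem for the criterion $\limsup nE|v[n]|^2$ and its weighted versions, under the assumptions of Section 2. For additive Gaussian noise all rules are admitted, and for other noise those of order $1/n$. Theorem 1 gives a variational formula for the optimal constant $K^*$, for general $H$ and $\Sigma$. Theorems 2 and 3 evaluate it. If $H=\lambda I$, then

$$K^*=\frac1{E|G|^{-2}},\qquad G\sim N(0,\Sigma/\lambda^2),$$

whereas the Cramér–Rao constant is $E|G|^2$. In the situation of (1.3),

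$$\frac1{12\lambda_2}\sum_{i\ge3}\frac1{\lambda_i}\ \le\ K^*\ \le\ \frac4{\lambda_2}\sum_{i\ge3}\frac1{\lambda_i}.$$

So one scalar feedback removes the smallest eigenvalue from (1.3), but cannot remove the second.

The gain comes from lingering when the error happens to be small and hurrying when it is large. Two dimensions drop out of the sum because $\log|v|$ is harmonic in the plane. The same threshold underlies Brown's account of the Stein effect [13]. Our test functions and Bellman equation follow the usual method of ergodic control [14], and the cumulative cost in Theorem 1 goes back to Lai and Robbins [15].

## 2. TWO-LEVEL ONE-STEP ALGORITHMS AND THEIR CONSTANT

Let $w[0]\ne w^*$ be fixed and let $s[n]=\bar s(v[n-1])+\xi[n]$. We assume, with $\mu>0$,

$$v^{\mathrm T}\bar s(v)\ge\mu|v|^2,\qquad |\bar s(v)|\le L|v|,\qquad \bar s(v)=Hv+o(|v|)\quad(v\to0). \tag{2.1}$$

Given the past $\mathcal F_{n-1}$, the law of $\xi[n]$ depends only on $v=v[n-1]$. It has mean zero and fourth moment at most $L(1+|v|^4)$. Its covariance is continuous at $v=0$, with a positive definite value $\Sigma$ there. The noise is called *Gaussian* if this law is $N(0,\Sigma)$ for every $v$.

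A *rule* is any sequence of $\mathcal F_{n-1}$-measurable step widths $\gamma[n]\ge0$. It may be randomized and may use $w^*$ and all data of the problem. A rule is *standard* if $1/N\le n\gamma[n]\le N$ for some nonrandom $N$. For a positive definite quadratic form $W$, its performance is

$$K(\gamma)=\limsup_{n\to\infty}\,n\,EW(v[n]).$$

In the coordinates $z=\Sigma^{-1/2}v$ the algorithm reads

$$z[n]=z[n-1]-\gamma[n]\,\big(b(z[n-1])+\zeta[n]\big).$$

Here $b(z)=Az+o(|z|)$ with $A=\Sigma^{-1/2}H\Sigma^{1/2}$, and $\zeta$ has covariance $I$ at the optimum. From now on $W$ and $V=|v|^2$ are regarded as functions of $z$. We put $Df=Az\cdot\nabla f$. By (2.1), $b\cdot\nabla V\ge2\mu V$, $DV\ge2\mu V$ and $\operatorname{tr}A>0$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathbb S$ be the unit sphere. Functions on $\mathbb S$ are extended homogeneously of degree zero. Let $\mathcal U$ consist of the functions

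$$u=u_0+\phi,\qquad u_0=\log|z|^2,\qquad \phi\in C^2(\mathbb S).$$

We define

$$K^*=\sup_{u\in\mathcal U,\ \Delta u>0}\ \ \min_{\mathbb S}\ \frac{2W\,\Delta u}{(Du)_+^2},\qquad \sup\emptyset=0, \tag{2.2}$$

the quotient being $+\infty$ where $Du\le0$. The mean of $\Delta u$ over $\mathbb S$ is $2(d-2)$. Hence $K^*=0$ for $d\le2$, while $u_0$ shows that $K^*>0$ for $d\ge3$.

For $K>0$, $\theta\in\mathbb S$ and $h\ge0$ put

$$F_K[u](\theta,h)=\tfrac12\Delta u(\theta)-h\,Du(\theta)+h^2W(\theta)/K.$$

We call $u\in\mathcal U$

- a *lower function* for $K$ if $\Delta u>0$ and $F_K[u]\ge0$ for all $\theta$ and $h$;
- an *upper function* for $K$ if $F_K[u](\theta,h(\theta))\le0$ on $\mathbb S$ for some smooth positive function $h$.

Minimizing over $h$ shows that $K^*$ is the supremum of those $K$ that have a lower function.

**Lemma.** If $K$ has an upper function, then $K\ge K^*$. The number $K^*$ is finite, and every $K>K^*$ has an upper function.

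**Proof.** Let $u$ be an upper function for $K$ and $u'$ a lower function for $K'$. At a maximum point of $u'-u$ we have $Du'=Du$ and $\Delta u'\le\Delta u$. There $0\le F_{K'}[u']-F_K[u]\le h^2W(1/K'-1/K)$, so $K'\le K$. Since $D\log V\ge2\mu$, the function $\log V$ is an upper function if first the constant $h$ and then $K$ are taken large. Thus $K^*<\infty$.

Now let $K>K^*$ and write $F=F_K$. For $d=1$ take $u_0$ and a small constant $h$. For $d=2$ solve $\frac12\Delta\phi=Du_0-\operatorname{tr}A$ on $\mathbb S$, the right side having mean zero. Then $F[u_0+h\phi](\theta,h)=-h\operatorname{tr}A+O(h^2)$, which is negative for small $h$.

Let $d\ge3$, and suppose that $K$ has no upper function. We shall construct lower functions for values arbitrarily close to $K$, contradicting $K>K^*$.

For each $N$ there are $u=u_0+\phi\in\mathcal U$ and a constant $e_N$ with

$$\min_{0\le h\le N}F[u](\theta,h)=e_N\quad\text{on }\mathbb S. \tag{2.3}$$

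This is the usual ergodic Bellman equation. Its left side has the form $\frac12\Delta\phi+\mathcal H(\theta,\nabla\phi)$, with $\mathcal H$ locally Lipschitz and uniformly Lipschitz in the gradient. With right side $\alpha\phi$, $\alpha>0$, it has a classical solution satisfying $|\alpha\phi|\le\max|\mathcal H(\cdot,0)|$. That solution obeys a linear equation with bounded coefficients and bounded right side. Harnack's inequality therefore bounds its oscillation, and elliptic estimates allow $\alpha\to0$ (see [16, Chapters 6, 9, 11]).

If $e_N<0$, a smooth positive approximation of the continuous minimizer in (2.3) would make $u$ an upper function. Hence $F[u]\ge0$ for $0\le h\le N$. To remove the restriction on $h$ we smooth $u$ uniformly in $N$. The constants $C$ below depend neither on $N$ nor on the small parameter $\eta>0$.

Normalize $\max\phi=0$. Taking $h=0$ gives $\Delta\phi\ge-2(d-2)$. Green's representation at the maximum point, with the Green function of $\mathbb S$ made nonnegative by adding a constant, gives $\int_{\mathbb S}|\phi|\le C$. Put $p=e^{\eta\phi}\in(0,1]$ and $u_1=u_0+p/\eta$. Choose $C_0>0$ with $F[u_0]\ge-C_0$. For $h\le N$,

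$$F[u_1]=pF[u]+(1-p)F[u_0]+\tfrac\eta2p|\nabla\phi|^2\ \ge\ -C_0(1-p)+\tfrac\eta2p|\nabla\phi|^2.$$

Let $O$ be a random rotation with a smooth density supported in $\|O-I\|\le\eta$. Put

$$\ell(\theta)=E\{1-p(O\theta)\},\qquad u_2(z)=E\,u_1(Oz)=u_0+(1-\ell)/\eta.$$

Rotations commute with $\Delta$. In the other two terms of $F$ they cause an error of at most $C\eta\,(h+h\,p|\nabla\phi|+h^2)$. Since $C\eta hp|\nabla\phi|\le\frac\eta2p|\nabla\phi|^2+\frac12C^2\eta h^2$, we obtain

$$F[u_2]\ge-C_0\ell-C\eta(1+h^2)\qquad(h\le N).$$

Here $0\le\ell\le1$, and the mean $\bar\ell$ is at most $C\eta$. Solve $\frac12\Delta\psi=C_0(\ell-\bar\ell)$ on $\mathbb S$. As $\dim\mathbb S<d$, we have $|\nabla\psi|\le C\|\ell\|_{L^d}\le C\eta^{1/d}$. So $u_3=u_2+\psi$ satisfies

$$F[u_3]\ge-\varepsilon(1+h^2),\qquad\varepsilon=C\eta^{1/d}, \tag{2.4}$$

for $h\le N$. The derivatives of $\ell$, and hence the first two derivatives of $u_3$ on $\mathbb S$, have bounds that depend on $\eta$ but not on $N$. If $N$ is large, the term $h^2W/K$ therefore makes $F[u_3]$ nonnegative for $h\ge N$, and (2.4) holds for all $h$.

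Finally $F[u_0]\ge d-2-Ch\ge\frac12-Ch^2$. Thus $u_4=(1-4\varepsilon)u_3+4\varepsilon u_0$ satisfies $F[u_4]\ge\varepsilon-C\varepsilon h^2$. It is a lower function for a value $K'$ with $1/K'=1/K+C\varepsilon$. Letting $\eta\to0$ gives the contradiction. ∎

## 3. THE ATTAINABLE ACCURACY

Given an upper function and its $h$, put $g_0(z)=|z|^2/h(z/|z|)$ and $g_0(0)=0$. This defines the standard rules

$$\gamma[n]=\min\Big\{\frac Nn,\ \max\Big\{\frac1{Nn},\ g_0(z[n-1])\Big\}\Big\}. \tag{3.1}$$

**Theorem 1.** Let the assumptions of Section 2 hold.

(a) The infimum of $K(\gamma)$ over all standard rules is $K^*$. If (3.1) is built from an upper function for $K$, then for large $N$ the limit of $nEW(v[n])$ exists and is at most $K+CN^{-\eta}$, where $C,\eta>0$ do not depend on $N$.

(b) If the noise is Gaussian, then every rule satisfies

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k<n}EW(v[k])\ge K^*.$$

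In particular, $K^*$ is then the infimum of $K(\gamma)$ over all rules.

**Proof.** There are three parts:

1) no standard rule does better than $K^*$;

2) the rules (3.1) have the stated performance, which together with the Lemma completes (a);

3) with Gaussian noise, steps of other sizes do not help.

For a standard rule put $y[n]=\sqrt{n+1}\,z[n]$. With $g=n\gamma[n]$, $y=y[n-1]$ and $z=z[n-1]$,

$$y[n]=\sqrt{1+1/n}\,\big(y-n^{-1/2}g\,(b(z)+\zeta[n])\big).$$

Let $E_n$ denote expectation given $\mathcal F_{n-1}$. The increment $\delta=y[n]-y$ satisfies

$$\begin{aligned}
|nE_n\delta-(\tfrac12y-gAy)|&\le C|y|\,(n^{-1}+\omega(z)),\\
\|nE_n\delta\delta^{\mathrm T}-g^2I\|&\le C\,(n^{-1}+\omega(z)+|z|^2),\\
E_n|\delta|^4&\le Cn^{-2}(1+|z|^4).
\end{aligned} \tag{3.2}$$

Here $\omega$ is bounded and tends to zero as $z\to0$, and $C$ may depend on $N$. The corresponding generator is

$$\mathcal L_gf=\tfrac12\,y\cdot\nabla f-g\,Df+\tfrac12g^2\Delta f.$$

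For $u\in\mathcal U$ and $y=R\theta$, homogeneity gives

$$\mathcal L_gu(y)=1-\frac{W(y)}K+\frac{g^2}{R^2}\,F_K[u](\theta,R^2/g). \tag{3.3}$$

We write $q=e^u$. This function is homogeneous of degree two and comparable with $W$ and $V$.

*Part 1.* Let $u$ be a lower function for $K$, and let $\gamma$ be a standard rule with $K(\gamma)<\infty$. Then $E|y[n]|^2$ is bounded. Put $f=\log(q+\varepsilon)$ and $p=q/(q+\varepsilon)$. We have $|\nabla u|^2\ge c/q$ and $p/q=(1-p)/\varepsilon$. For $1/N\le g\le N$ and $y\ne0$, (3.3) yields

$$\mathcal L_gf=p\,\mathcal L_gu+\tfrac12g^2p(1-p)|\nabla u|^2\ \ge\ p-\frac WK+\frac c\varepsilon(1-p)^2\ \ge\ 1-\frac WK-C\varepsilon.$$

The gradient of $f$ is bounded and Lipschitz on $\mathbb R^d$. Convolution with a sufficiently narrow symmetric mollifier therefore preserves the last inequality, with a larger $C$ independent of $\varepsilon$. It also makes the derivatives of orders one to three bounded.

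By (3.2), $n$ times the conditional Taylor remainder of second order is at most

$$CnE_n\min(|\delta|^2,|\delta|^3)\le C(n^{-1/2}+|z|^2).$$

Since $E|z[n]|^2\to0$, all error terms tend to zero in the mean, and

$$n\big(Ef(y[n])-Ef(y[n-1])\big)\ge1-C\varepsilon-EW(y[n-1])/K-o(1).$$

The sequence $Ef(y[n])$ is bounded and $\sum1/n$ diverges. Hence $K(\gamma)\ge K(1-C\varepsilon)$, and so $K(\gamma)\ge K^*$.

*Part 2.* Under (3.1), $g=g(y)$ is $g_0(y)$ truncated to $[1/N,N]$. This function is Lipschitz and equals $N$ outside a compact set. Let $N\ge1/\mu$. Then $\nabla V\cdot E_n\delta\le(1-2\mu g)V/n$. With (3.2) this gives, for large $n$,

$$E_nV(y[n])^2\le V^2+\frac{(2-4\mu g+C/n)V^2+C(V+1)}n\le\Big(1-\frac1n\Big)V^2+\frac Cn.$$

Thus $E|y[n]|^4$ is bounded.

The diffusion with generator $\mathcal L=\mathcal L_{g(y)}$ is uniformly elliptic, has Lipschitz coefficients, and satisfies $\mathcal LV^k\le-cV^k+C$ for each integer $k\ge1$. It therefore has a unique invariant law $\pi$, with all moments finite. Its transition law obeys $\|P_T(y,\cdot)-\pi\|_{TV}\le C(1+V(y))e^{-cT}$, see [17, Theorem 6.1].

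By (3.2), the conditional drift and covariance of the chain converge locally uniformly to those of $\mathcal L$ on the time scale $\log n$, and its jumps vanish. So the chain converges weakly to the diffusion on each interval of length $T$, along any subsequence on which the initial laws converge [18, Theorem 7.4.1]. Every limit point of the laws of $y[n]$ is thus, for every $T$, of the form $\nu P_T$ with $\nu(V)\le C$. It must equal $\pi$. The fourth moment bound gives $nEW(v[n])\to\pi(W)$.

We estimate $\pi(W)$ from the identity $\pi(\mathcal Lf)=0$, valid for $C^2$ functions with polynomially bounded derivatives. From here on the constants do not depend on $N$. Choose $\varepsilon=C_1/N$ and $a=a_0N$ so that $g=g_0$ on $\{\varepsilon\le q\le2a\}$. By (3.3), $\mathcal Lu\le1-W/K$ there.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0\le\eta\le1$ put

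$$\varphi(t)=t^\eta\,\chi(t/\varepsilon)\,(1-\chi(t/a)),\qquad f=\int_0^q\varphi(t)\,\frac{dt}t.$$

We have $\frac12g_0^2|\nabla u|^2\le C_2W$. Also $t\varphi'(t)\le\eta\varphi(t)+C\,1_{\{t\le2\varepsilon\}}$, because the upper cutoff decreases. Hence

$$\mathcal Lf=\varphi(q)\,\mathcal Lu+\tfrac12g^2|\nabla u|^2q\varphi'(q)\le\varphi(q)\,\big(1-W/K+C_2\eta W\big)+C/N.$$

Taking $\eta=0$ gives

$$\pi(W;\,q\le a)\le K+C/N. \tag{3.4}$$

Next take $\eta=\min\{1,1/(2C_2K)\}$. The last bracket is at most $-W/(4K)$ where $W\ge4K$, and $\varphi(q)$ is bounded where $W<4K$. So $\pi(\varphi(q)W)\le C$, and

$$\pi(W;\,a/2\le q\le a)\le CN^{-\eta}. \tag{3.5}$$

For the remaining region put $x=y/\sqrt N$ and $g_1=\min\{1,g_0(x)\}$. On $\{q(x)\ge a_0/2\}$, in the variable $x$,

$$\mathcal L=\tfrac12x\cdot\nabla+N\mathcal A,\qquad \mathcal A=\tfrac12g_1^2\Delta-g_1D.$$

On $\{q(x)\ge a_0\}$ both $g_1$ and $|\nabla V|$ are bounded away from zero, and $\mathcal AV\le C-cV$. For large $k$, therefore,

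$$\mathcal A(-e^{-kV})=ke^{-kV}\big(\mathcal AV-\tfrac k2g_1^2|\nabla V|^2\big)<0$$

on this set. For large $C_3$ it follows that $\mathcal A(V-C_3e^{-kV})\le-cV$ there.

Take $f=\chi(2q(x)/a_0)\,(V(x)-C_3e^{-kV(x)})$ and let $N$ be large. Then $\mathcal Lf\le-cW(y)$ for $q(y)>a$. On the shell $a/2\le q(y)\le a$ we have $\mathcal Lf\le CN\le CW(y)$, and elsewhere $\mathcal Lf=0$. So (3.5) gives $\pi(W;\,q>a)\le CN^{-\eta}$. With (3.4), this proves (a).

*Part 3.* We may assume $d\ge3$. Let $u$ be a lower function for $K$, and let $K'<K$. Choose $\beta\in(0,\frac12)$ and then $\eta\in(0,1]$ so that on $\mathbb S$

$$K'(Du+\beta)_+^2\le2(1-2\beta)W\Delta u,\qquad\eta|\nabla u|^2\le\beta\Delta u. \tag{3.6}$$

The function $U=e^{-\eta u}$ is homogeneous of degree $-2\eta$ and satisfies $\Delta U\le-\eta(1-\beta)U\Delta u$. With $U(0)=+\infty$ it is locally integrable and superharmonic on $\mathbb R^d$. For $\zeta\sim N(0,I)$, the function $\Gamma(x,t)=EU(x+t\zeta)$ is therefore nonincreasing in $t\ge0$. This fact, homogeneity and the boundedness of the Gaussian density give

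$$\Gamma(x,t)\le C\max(|x|,t)^{-2\eta}. \tag{3.7}$$

A step of width $\gamma$ from $z=R\theta$ leads to a point $z'$ with

$$EU(z')=\Gamma(z-\gamma b(z),\gamma)=R^{-2\eta}\,\Gamma(\theta-\gamma b(z)/R,\ \gamma/R).$$

Uniformly in $\theta$, as $x,t\to0$,

$$\Gamma(\theta-x,t)=U(\theta)-x\cdot\nabla U(\theta)+\tfrac12t^2\Delta U(\theta)+o(|x|+t^2).$$

This is Taylor's formula on the event $|t\zeta|\le\frac14$. The complement contributes $o(t^2)$, by the Gaussian tail and the local integrability of $U$. Hence there is $t_0>0$ such that, for $R,\gamma,t\le t_0$,

$$\frac{\Gamma(\theta-\gamma b(z)/R,\,t)}{U(\theta)}\le1+\eta\Big[\gamma\,(Du(\theta)+\beta)-\tfrac12(1-2\beta)\,t^2\Delta u(\theta)\Big]. \tag{3.8}$$

Choose $\gamma_0\in(0,t_0]$ so that the bracket is nonpositive for $t=t_0$ and $\gamma\le\gamma_0$. Then choose $R_0\in(0,t_0]$ so that $U\ge C\gamma_0^{-2\eta}$ on $|z|\le R_0$, with $C$ from (3.7). For $0<R\le R_0$ and every $\gamma\ge0$ we claim

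$$EU(z')\le U(z)\,\big(1+\eta W(z)/K'\big). \tag{3.9}$$

- If $\gamma\le\gamma_0$ and $\gamma/R\le t_0$, put $t=\gamma/R$ in (3.8), maximize over $\gamma$ and use (3.6).
- If $\gamma\le\gamma_0$ and $\gamma/R>t_0$, use the monotonicity of $\Gamma$ and then (3.8) with $t=t_0$.
- If $\gamma>\gamma_0$, use (3.7).

For $R>R_0$, the bound $|b(z)|\le C|z|$ shows that $\max(|z-\gamma b(z)|,\gamma)\ge c$. So $EU(z')\le C$ by (3.7), while $W(z)\ge c$. Together with (3.9) and Jensen's inequality this gives, for a small fixed $\varepsilon>0$ and all $z\ne0$, $\gamma\ge0$,

$$E\log(1+\varepsilon U(z'))\le\log(1+\varepsilon U(z))+\eta W(z)/K'.$$

Almost surely $z[n]\ne0$ for all $n$. Let $T_n=\sum_{k<n}EW(v[k])$, which we may assume finite. Sum the last inequality over the steps. Using $\log(1+\varepsilon U)\ge-C-\eta\log W$ and Jensen's inequality again, we get

$$EW(v[n])\ge c\,e^{-T_n/K'}.$$

Consequently $e^{T_{n+1}/K'}\ge e^{T_n/K'}+c/K'$, so that $T_n\ge K'\log n-C$. This proves (b). ∎

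## 4. EVALUATION OF THE OPTIMAL CONSTANT

We first take $H=\lambda I$. This case arises when the gradient is multiplied by the inverse Hessian.

**Theorem 2.** If $H=\lambda I$, then for all $\Sigma$ and $W$, in the original coordinates,

$$K^*=\frac1{E\{1/W(G)\}},\qquad G\sim N(0,\Sigma/\lambda^2).$$

For $d\ge3$ this value is approached, as $N\to\infty$, by (3.1) with $g_0=W/(\lambda K^*)$.

**Proof.** For $d\le2$ both sides vanish. Let $d\ge3$ and denote the right side by $K$. Since $E|\zeta|^{-2}=1/(d-2)$ for $\zeta\sim N(0,I)$, the mean of $K\lambda^2/W$ over $\mathbb S$ is $d-2$. Hence there is $u\in\mathcal U$ with $\frac12\Delta u=K\lambda^2/W$. Also $Du=2\lambda$, so

$$F_K[u](\theta,h)=\frac WK\Big(h-\frac{K\lambda}W\Big)^2.$$

Thus $u$ is both a lower and an upper function for $K$, with $h=K\lambda/W$. ∎

For $W=|v|^2$, the local rule (1.2) behaves near the optimum like $W/(\lambda\,EW(G))$. The global solution replaces the arithmetic mean in this expression by the harmonic mean. For $\Sigma=I$ it enlarges the step by the factor $d/(d-2)$ and gives $K^*=(d-2)/\lambda^2$. If $J$ is quadratic and $W=J-J(w^*)$, the only feedback required is the current optimality gap, as in Polyak's step (see [9]).

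**Theorem 3.** Let $d\ge3$, $H=\operatorname{diag}(\lambda_i)$, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $W=\sum c_iv_i^2/\sigma_i^2$. Suppose that both $\lambda_i$ and $c_i$ are nondecreasing in $i$. Then

$$\frac1{12\lambda_2}\sum_{i=3}^d\frac{c_{i-2}}{\lambda_i}\ \le\ K^*\ \le\ \frac4{\lambda_2}\sum_{i=3}^d\frac{c_i}{\lambda_i}.$$

**Proof.** Here $A=H$ and $W=\sum c_iz_i^2$. For $q=\sum m_iz_i^2$ with $m_i>0$ and $m=\sum m_i$,

$$\tfrac12\Delta\log q=\frac P{q^2},\qquad\tfrac12D\log q=\frac Yq, \tag{4.1}$$

where $P=\sum m_i(m-2m_i)z_i^2$ and $Y=\sum m_i\lambda_iz_i^2$. The choice $h=KY/(qW)$ shows that $\log q$ is an upper function if $PW\le KY^2$. It is a lower function if $PW\ge KY^2$.

*Upper bound.* Take $m_i=c_i/\lambda_i$ for $i\ge2$, $M=\sum_{i\ge3}m_i$ and $m_1=m_2+2M$. Then $m=2m_2+3M$. The first coefficient of $P$ is $-m_1M\le-c_1M/\lambda_2$, and the second is $3c_2M/\lambda_2$. For $i\ge3$ we have $m_2/\lambda_i\le m_i/\lambda_2$, so

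$$m_i(m-2m_i)=c_i\,\frac{2m_2+(3M-2m_i)}{\lambda_i}\le\frac{3c_iM}{\lambda_2}.$$

With $W'=\sum_{i\ge2}c_iz_i^2\le Y$ we obtain

$$PW\le\frac M{\lambda_2}\,(3W'-c_1z_1^2)(W'+c_1z_1^2)\le\frac{4M}{\lambda_2}\,Y^2.$$

The Lemma gives $K^*\le4M/\lambda_2$.

*Lower bound.* Choose a residue class $\mathcal I$ modulo 3 in $\{3,\dots,d\}$ for which $M'=\sum_{i\in\mathcal I}c_{i-2}/\lambda_i$ is at least a third of the full sum. The triples $B_i=\{i-2,i-1,i\}$, $i\in\mathcal I$, are disjoint. Put also $B_2=\{1,2\}$. For $0<\varepsilon\le\frac12$ let

$$q_i=\sum_{j\in B_i}z_j^2+\varepsilon\sum_{j\notin B_i}z_j^2,\qquad t_i=\frac\varepsilon{q_i}\sum_{j\notin B_i}z_j^2.$$

On $\mathbb S$ we have $t_i\le\varepsilon/q_i$, and (4.1) gives

$$\tfrac12\Delta\log q_i\ge\frac{|B_i|-2+t_i}{q_i}\ge\frac{|B_i|-2}{q_i}+\frac{t_i^2}\varepsilon,\qquad\tfrac12D\log q_i\le\lambda_i+\lambda_dt_i.$$

For $i\in\mathcal I$ let $a_i=\lambda_2c_{i-2}/(\lambda_i^2M')$. Then $\sum_{\mathcal I}a_i\lambda_i=\lambda_2$, so $a_2=1-\sum_{\mathcal I}a_i$ is nonnegative. Put $u=\sum a_i\log q_i\in\mathcal U$ and $t=\sum a_it_i$, both sums running over $\mathcal I\cup\{2\}$. Then

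$$\tfrac12Du\le2\lambda_2+\lambda_dt,\qquad\tfrac12\Delta u\ge\sum_{\mathcal I}\frac{a_i}{q_i}+\frac{t^2}\varepsilon.$$

Moreover $\sum_{\mathcal I}c_{i-2}q_i\le(1+C\varepsilon)W$ and $(\sum_{\mathcal I}\sqrt{a_ic_{i-2}})^2=\lambda_2M'$. The Cauchy–Schwarz inequality yields

$$\tfrac12W\Delta u\ge\frac{\lambda_2M'}{1+C\varepsilon}+\frac{c_1t^2}\varepsilon.$$

A second application gives

$$\frac{(Du)_+^2}{2W\Delta u}\le\frac{4\lambda_2(1+C\varepsilon)}{M'}+\frac{\lambda_d^2\,\varepsilon}{c_1}.$$

Letting $\varepsilon\to0$ in (2.2), we get $K^*\ge M'/(4\lambda_2)$. ∎

The estimate announced in the Introduction is the case $\sigma_i=c_i=1$. Two examples show the range of possible behaviour.

First let $\Sigma=I$, $W=|v|^2$ and $H=\operatorname{diag}(1,1,\kappa,\kappa)$ with $\kappa>1$. For $m_i=1/\lambda_i$ we get $Y=W$ and $P=2W/\kappa$, so $K^*=2/\kappa$ exactly. The Cramér–Rao constant is $2+2/\kappa^2$. Multiplying the quasigradient by $H^{-1}$ would give $(1-\kappa^{-2})/\log\kappa$, by Theorem 2. Under feedback the Newton gain can thus be worse than no gain by an arbitrarily large factor.

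Next take the regression case $\Sigma=\sigma^2H$, $W=v^{\mathrm T}Hv$, whose Cramér–Rao constant is $\sigma^2d$. Let $d\ge6$ be even, with half of the eigenvalues equal to $1$ and half equal to $\kappa$. Theorem 3 gives $K^*\ge\kappa\sigma^2d/72$. A loss of the kind found in [5] for schedules therefore occurs here without a logarithm, and for every feedback rule covered by Theorem 1.

## 5. COMPARISON WITH TWO-STEP ALGORITHMS

We return to the comparison of [1], now against the globally optimal one-step algorithm. The two-step algorithm is

$$w[n]=w[n-1]+r[n]\,(w[n-1]-w[n-2])-\gamma[n]\,s[n]. \tag{5.1}$$

Its second level receives the same information as before, so $r[n]$ and $\gamma[n]$ are $\mathcal F_{n-1}$-measurable.

**Theorem 4.** Let (2.1) hold, let the noise be Gaussian and let $d\ge3$. Every one-step rule has $\sum_nE|v[n]|^2=\infty$. For each $\varrho\in(0,1)$, however, there is a two-step rule with $|r[n]|\le\varrho$ under which $E|v[n]|^2$ tends to zero geometrically.

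**Proof.** The first statement follows from Theorem 1(b), since $K^*>0$. The second uses the familiar random search device of favouring successful moves (compare [19]).

At an odd step from $v$, with quasigradient $s$, take $r=0$ and $\gamma=\tau\min(1,|v|)$. At the next step take $\gamma=0$ and $r=\varrho\operatorname{sign}(v^{\mathrm T}s)$. The two steps lead to $v''=v-(1+r)\gamma s$, where $\gamma$ is the width of the first. By the symmetry of the noise, $E|v^{\mathrm T}s|\ge E|v^{\mathrm T}\xi|\ge c|v|$. Hence

$$\begin{aligned}
E|v''|^2&\le|v|^2-2\gamma\,(\mu|v|^2+c\varrho|v|)+4\gamma^2(L^2|v|^2+\operatorname{tr}\Sigma)\\
&\le\big(1-2\tau\min(\mu,c\varrho)+4\tau^2(L^2+\operatorname{tr}\Sigma)\big)\,|v|^2.
\end{aligned}$$

The factor is less than one for small $\tau$. At the intermediate point the mean square error is at most $C|v|^2$. ∎

Thus, when both second levels see the error, the advantage of the two-step principle survives the global optimization of its competitor.

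Like (1.2), the rules (3.1) use information that is often unavailable, and they serve mainly as a benchmark. The lower bounds apply all the more to realizable rules in the same classes. They do not concern steps that depend on the current observation, or accuracy at a single prescribed terminal time. For non-Gaussian noise they have been proved only for standard rules.
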